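# Sharp Fluid Approximations of the Relative Value Function, with Applications to Power Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid value functions are a standard source of basis functions for approximate dynamic programming. How much of the true value function do they miss? For dynamic speed scaling with quadratic power cost, Chen et al. bounded the error by a linear function of the queue length. We determine the error up to a vanishing term, for every polynomial or exponential power cost in their model. Three explicit basis functions approximate the relative value function within a constant on the whole state space, under a moment condition that is also necessary for polynomial costs. With random arrivals, the remaining error converges if the cost is cubic or steeper. Below the cubic it is asymptotically periodic, and it need not converge.

## 1. Introduction

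Methods such as TD-learning search for a value function in the span of a few basis functions. On an unbounded state space, a basis that omits one growing term of the value function has unbounded error, however the coefficients are chosen. It is therefore useful to know all of the growing terms.

Chen, Huang, Kulkarni, Unnikrishnan, Zhu, Mehta, Meyn and Wierman [1] proposed taking the basis from fluid and diffusion models. Their main error bound [1, Proposition 3.1] concerns a queue with length $x$, service rate $u$ and cost $x+\frac12u^2$. It compares the relative value function $h^*$ with the fluid value function $K^*$. The Bellman error of $K^*$ is asymptotic to $\sqrt{x/2}$, and

$$-O(1)\le h^*(x)-K^*(x)\le O(x).\tag{1.1}$$

The proof is for bounded arrivals with an atom at zero. It also assumes a shortest path representation of $h^*$ and a small set condition for the optimal policy.

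### 1.1 Main contributions

For the same cost we replace (1.1) by the expansion

$$h^*(x)=K^*(x)+\frac x2-\Big(\eta^*-\frac1{24}\Big)\sqrt{2x}+\frac{\sigma^2}{4}\log x+\Psi_0(\sqrt{2x})+o(1).\tag{1.2}$$

Here $\eta^*$ is the optimal average cost, $\sigma^2$ is the variance of the arrivals $A$, and $\Psi_0$ is Lipschitz with period one. The only assumption is $\mathsf E[A^2\log(1+A)]<\infty$, and (1.2) fails without it.

This is one case of Theorem 3.3, which covers the power costs $\nu u^\varrho$ for all $\varrho>1$, and $\nu e^{\kappa u}$. For each of them:

- the error of the fluid value function is asymptotic to $x/2$;
- an explicit corrected function has uniformly bounded error, and its Bellman error converges to $\eta^*$;
- the optimal policy is identified up to a vanishing additive error.

The bounded remainder changes character at $\varrho=3$. For $\varrho\ge3$ and for exponential cost it converges whenever $\sigma>0$. For $\varrho<3$ it approaches a periodic function. We prove that this function is nonconstant when the variance is small, and for every admissible arrival law when $\nu$ is small.

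### 1.2 Dynamic speed scaling

In speed scaling, a processor or transmitter chooses its rate according to its backlog, and pays for both delay and power. Quadratic and cubic costs are the usual models for processors, and exponential cost arises for the Gaussian channel [1]. The two processor models thus lie on different sides of the transition.

### 1.3 Related work

Fluid approximation of value functions is developed in Meyn's monograph [4]. The closest work to ours is [1], from which we take the model, the error criteria, and the idea of summing a Taylor remainder along trajectories. That paper also mentions the discrete-time fluid model used below, but does not solve it. We know of no later improvement of (1.1).

Devraj, Kontoyiannis and Meyn [3] use the basis $(x^{3/2},x)$ in experiments on this model. Braverman, Gurvich and Huang [2] give general error bounds for second-order Taylor approximations of discounted problems. Their standing assumptions include bounded drift, which fails here. George and Harrison [5] and Wierman, Andrew and Tang [6] study continuous-time queues with Poisson arrivals, and the latter obtain bounds and asymptotics for the optimal speeds. In those models the state moves by unit steps.

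Two ingredients of our analysis have precedents elsewhere. Convexity and monotonicity arguments are standard in power control [7], and monotone iteration of an Euler equation is familiar in economics [8]. Periodic limits for chains descending from a large state are known in leader election and related problems [9, 10, 11], where the periodicity is in the logarithm of the state.

### 1.4 Paper organization

Section 2 fixes the optimality equations and error criteria. Section 3 states the results, and Section 4 works out examples. Section 5 lists what remains open. The proofs are in the appendix.

## 2. Optimal control

### 2.1 Markov decision processes

**Dynamic programming equations.** Consider a Markov decision process (MDP) with state $X(t)$, input $U(t)\in\mathsf U(X(t))$, cost $c\ge0$, and generator

$$\mathcal D_uh(x)=\mathsf E[h(X(t+1))-h(X(t))\mid X(t)=x,\ U(t)=u].$$

Let $\eta^*$ be the infimum over policies of $\limsup_n n^{-1}\sum_{t<n}\mathsf E_x[c(X(t),U(t))]$. The average cost optimality equation (ACOE) is

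$$\min_{u\in\mathsf U(x)}\big(c(x,u)+\mathcal D_uh^*(x)\big)=\eta^*.\tag{2.1}$$

We write $\phi^*(x)$ for the minimizer and $P$ for the transition kernel under $\phi^*$. The shortest path representation assumed in [1] is

$$h^*(x)=\min_U\mathsf E_x\sum_{t<\tau^\circ}\big(c(X(t),U(t))-\eta^*\big),\qquad \tau^\circ=\min\{t\ge1:X(t)=0\},\tag{2.2}$$

where we take the minimum over policies with $\mathsf E_x\tau^\circ<\infty$.

**Approximate dynamic programming.** The direct error and Bellman error of an approximation $h$ are

$$\mathcal E_d(x)=h^*(x)-h(x),\qquad \mathcal E_B(x)=\min_{u\in\mathsf U(x)}\big(c(x,u)+\mathcal D_uh(x)\big).$$

We also use the residual under the optimal policy,

$$e(x)=c(x,\phi^*(x))+Ph(x)-h(x)-\eta^*.\tag{2.3}$$

Comparison with (2.1) gives

$$\mathcal E_d=P\mathcal E_d+e.\tag{2.4}$$

Our plan is to estimate $\phi^*$ first, accurately enough to compute $e$, and then to study the linear equation (2.4).

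### 2.2 Approximation architectures

Let $b(x,u)$ be the mean one-step increment of the state. The fluid models in continuous and discrete time have the optimality equations

$$\min_u\big(c(x,u)+b(x,u)\,(K^*)'(x)\big)=0,\tag{2.5}$$

$$\min_u\big(c(x,u)+J(x+b(x,u))-J(x)\big)=0.\tag{2.6}$$

In speed scaling the optimal increment is unbounded, and the difference between these equations turns out to matter more than the noise. We therefore start from (2.6), and then correct for the average cost and the variance.

## 3. Power management model

### 3.1 The MDP model

The queue evolves on $\mathbb R_+$ according to

$$X(t+1)=X(t)-U(t)+A(t+1),\qquad 0\le U(t)\le X(t).$$

The cost is $c(x,u)=x+g(u)$, where

$$g(u)=\nu u^\varrho\quad\text{(polynomial)}\qquad\text{or}\qquad g(u)=\nu e^{\kappa u}\quad\text{(exponential)},$$

with $\nu,\kappa>0$ and real $\varrho>1$. The first of the following assumptions is in force throughout.

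**M1.** The arrivals are i.i.d. copies of a random variable $A\ge0$ with mean $\alpha$ and finite variance $\sigma^2$.

**M2.** If $\varrho=2$, then $\mathsf E[A^2\log(1+A)]<\infty$. If $\varrho>2$, then $\mathsf E[A^{3-2/\varrho}]<\infty$. For exponential cost, $\mathsf E[A^3]<\infty$. Nothing further is required if $\varrho<2$.

**Proposition 3.1.** *Let $V_n$ be the minimal expected cost over $n$ steps. Then $V_n-V_n(0)$ increases to a convex $C^1$ solution $h^*$ of (2.1). The minimizer $\phi^*$ is unique and is average-cost optimal. If $\mathsf P\{A=0\}>0$, then (2.2) holds.*

The last statement identifies $h^*$ with the function studied in [1].

### 3.2 Convex approximations

**The fluid model.** It is convenient to index states by the marginal cost $p$ of work. Put

$$s(p)=(g')^{-1}(p),\qquad v(p)=s(p)-\alpha,\qquad L(p)=p\,v(p)-g(s(p)).$$

Thus $s(p)$ is the speed at which power has marginal cost $p$, and $v(p)$ is the resulting drain rate. The fluid value function is the solution of (2.5) with $K^*(0)=0$ whose derivative is the larger root of $L(p)=x$.

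For polynomial cost let $\gamma=1/(\varrho-1)$, so that $s(p)=(p/(\nu\varrho))^\gamma$. For exponential cost let $\gamma=0$; here $s(p)=\kappa^{-1}\log(p/(\kappa\nu))$. With $\zeta$ the Hurwitz zeta function, define

$$\chi(p)=-\alpha\big(p-\tfrac12\big)+\begin{cases}-(\nu\varrho)^{-\gamma}\,\zeta(-\gamma,p)&\text{(polynomial)},\\[3pt] \kappa^{-1}\Big[\log\dfrac{\Gamma(p)}{\sqrt{2\pi}}-\big(p-\tfrac12\big)\log(\kappa\nu)\Big]&\text{(exponential)}.\end{cases}\tag{3.1}$$

This smooth function satisfies

$$\chi(p+1)-\chi(p)=v(p),\qquad \int_p^{p+1}\chi(q)\,dq=L(p),\tag{3.2}$$

and is strictly increasing for large $p$ (Appendix A). Fix a large $x_0$. For $x\ge x_0$ the three basis functions are

$$\lambda(x)=\chi^{-1}(x),\qquad J(x)=\int_{x_0}^x\lambda(y)\,dy,\qquad N(x)=\int_{\lambda(x_0)}^{\lambda(x)}\frac{dp}{v(p)}.\tag{3.3}$$

Each is continued to $[0,x_0]$ by its tangent line.

Let $x=\chi(p)$ with $p$ large. By (3.2), one fluid step at speed $s(p-1)$ leads to $z=\chi(p-1)$. Integration by parts gives

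$$J(x)-J(z)=\int_{p-1}^pq\,\chi'(q)\,dq=x+g(s(p-1)).\tag{3.4}$$

Moreover $g'(s(p-1))=J'(z)$, which is the first-order optimality condition. So $J$ solves (2.6) exactly for large $x$, and each optimal fluid step lowers $\lambda$ by one.

**Proposition 3.2.** *As $x\to\infty$, with $p=\lambda(x)$,*

$$(h^*)'(x)=p+O\big(1/v(p)\big),\qquad \phi^*(x)=s(p-1)+O\big(v'(p)/v(p)\big).$$

*Both error terms tend to zero. Furthermore,*

$$\lim_{x\to\infty}\frac{h^*(x)-K^*(x)}{x}=\frac12 .$$

**The correction for variability.** Our approximation is

$$\hat h=J-\eta^*\lambda+\tfrac12\sigma^2N.\tag{3.5}$$

The basis (3.3) depends only on $g$ and $\alpha$. The quantities $\eta^*$ and $\sigma^2$ enter only as coefficients.

**Theorem 3.3.** *The errors of the approximation $h=\hat h$ have the following properties.*

*(i) $\mathcal E_B(x)\to\eta^*$ as $x\to\infty$. If $\mathsf E[A^3]<\infty$, then $\mathcal E_B(x)=\eta^*+O(1/x)$.*

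*(ii) Under M2,*

$$\sup_{x\ge0}|h^*(x)-\hat h(x)|<\infty.$$

*If the cost is polynomial and M2 fails, then $h^*(x)-\hat h(x)\to-\infty$.*

*(iii) Suppose that M2 holds and $1<\varrho<3$. There is a Lipschitz function $\Psi$ with period one such that*

$$h^*(x)=\hat h(x)+\Psi(\lambda(x))+o(1).$$

*If $\mathsf E[A^3]<\infty$, the last term is $O(x^{-(3-\varrho)/(2\varrho)})$.*

*(iv) Suppose that M2 holds, that $\sigma>0$, and that $\varrho\ge3$ or the cost is exponential. Then $h^*(x)-\hat h(x)$ has a finite limit as $x\to\infty$.*

The threshold has a simple explanation. Under the optimal policy, $\lambda(X(t))$ falls by about one per step, with noise of variance about $\sigma^2/v^2$. A long descent forgets the initial fractional part of $\lambda$ when $\int^\infty v(p)^{-2}dp=\infty$. For polynomial cost this means $\varrho\ge3$.

The next result shows that (iv) does not extend to any $\varrho<3$.

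**Proposition 3.4.** *Let $1<\varrho<3$.*

*(i) Given $\nu$ and $B_0<\infty$, there is $\sigma_0>0$ such that $\Psi$ is nonconstant whenever $\mathsf E[A^3]\le B_0$ and $\sigma\le\sigma_0$.*

*(ii) Given any arrival law satisfying M1 and M2, $\Psi$ is nonconstant for all sufficiently small $\nu$.*

## 4. Examples

### 4.1 Quadratic cost

Let $g(u)=\frac12u^2$, so that $K^*(x)=\alpha x+\frac13[(2x+\alpha^2)^{3/2}-\alpha^3]$. Formula (3.1) becomes

$$\chi(p)=\tfrac12\big(p-\tfrac12-\alpha\big)^2-\tfrac12\alpha^2-\tfrac1{24}.$$

Put $w=(2x+\alpha^2+\frac1{12})^{1/2}$. For $x\ge x_0$ we have $\lambda=\alpha+\frac12+w$ and

$$\hat h(x)=\tfrac13w^3+\big(\alpha+\tfrac12\big)x-\eta^*w+\tfrac12\sigma^2\log\big(w+\tfrac12\big)+\text{const}.$$

Expanding in $x$ and applying Theorem 3.3(iii) gives (1.2). The remainder is $O(x^{-1/4})$ if $\mathsf E[A^3]<\infty$. Proposition 3.2 gives

$$\phi^*(x)=\sqrt{2x}+\alpha-\tfrac12+O(x^{-1/2}).$$

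By Proposition 3.4(i), $\Psi_0$ is nonconstant for Bernoulli arrivals with mean close to one. The oscillation therefore occurs for bounded arrivals with an atom at zero, the class treated in [1].

### 4.2 Choice of basis for TD-learning

Continue with quadratic cost, and assume M2 and $\sigma>0$. Expansion (1.2) has the following consequences.

- Every combination of the functions $K^*$ and $q-\sqrt{2x+q^2}$ used in [1] has $\liminf|\mathcal E_d(x)|/x\ge\frac12$.
- Every combination of $x^{3/2}$ and $x$ has unbounded direct error.
- Some combination of $x^{3/2}$, $x$, $\sqrt x$ and $\log(1+x)$ has bounded direct error.

For the other costs, the basis (3.3) has these orders of growth.

| Cost | $J$ | $\lambda$ | $N$ | $h^*-\hat h$ (M2, $\sigma>0$) |
|---|---|---|---|---|
| $1<\varrho<2$ | $x^{2-1/\varrho}$ | $x^{1-1/\varrho}$ | $1$ | asymptotically periodic in $\lambda$ |
| $2<\varrho<3$ | $x^{2-1/\varrho}$ | $x^{1-1/\varrho}$ | $x^{1-2/\varrho}$ | asymptotically periodic in $\lambda$ |
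| $\varrho\ge3$ | $x^{2-1/\varrho}$ | $x^{1-1/\varrho}$ | $x^{1-2/\varrho}$ | convergent |
| exponential | $x^2/\log x$ | $x/\log x$ | $x/\log^2x$ | convergent |

## 5. Concluding remarks

For speed scaling, the discrete-time fluid value function and two corrections account for every unbounded term of $h^*$. The largest term missed by the continuous-time fluid model, $x/2$, comes from the time step and is the same for all the costs considered.

Several questions remain. For $\varrho<3$ we have not shown that $\Psi$ is nonconstant for every arrival law and every $\nu$. We do not claim that a third moment is necessary for exponential cost. Finally, the results describe what a basis can represent. They do not address how quickly a learning algorithm finds the coefficients.

## Appendix

**List of symbols and conventions**

| Symbol | Meaning |
|---|---|
| $\xi$, $\xi_+$ | $A-\alpha$ and its positive part |
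| $\bar f(y)$ | $\mathsf E[f(y+A)]$, for any function $f$ |
| $f^*$ | $(h^*)'$ |
| $\varepsilon(p)$ | $v'(p)/v(p)^2$ |
| $m(p)$ | $\mathsf E[\xi_+^2\min(1,\xi_+\varepsilon(p))]/v(p)$ |
| $R(p)$ | $\int_{p-2}^\infty(\varepsilon+m)$ |
| $F(p)$ | $(h^*-\hat h)(\chi(p))$ |

Fix $B\ge\mathsf E[A^2]$. Unless a further moment is invoked, constants $C$, constants implied by $O(\cdot)$, and the meaning of "large" depend only on $g$ and $B$. This uniformity is needed for Proposition 3.4. When $v,v',\varepsilon,m$ have no argument, they are evaluated at $p$.

## A. The fluid value function and its properties

We use the following standard facts [12, §§5.11, 25.11]:

$$\zeta(a,p)-\zeta(a,p+1)=p^{-a},\qquad \partial_p\zeta(a,p)=-a\,\zeta(a+1,p),$$

$$\zeta(a,p)=\frac{p^{1-a}}{a-1}+O(|p|^{-a}),\qquad \log\frac{\Gamma(p)}{\sqrt{2\pi}}=\big(p-\tfrac12\big)\log p-p+O(1/|p|).$$

Here $a<0$ is fixed. The expansions hold as $p\to\infty$ in $|\arg p|\le\pi/4$, so they may be differentiated. The two identities give (3.2) for polynomial cost. For exponential cost, (3.2) follows from $\Gamma(p+1)=p\Gamma(p)$ and Raabe's formula $\int_p^{p+1}\log(\Gamma/\sqrt{2\pi})=p\log p-p$.

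For both costs, $v'$ is a positive multiple of $p^{\gamma-1}$, $v\to\infty$, and $v'/v=O(1/p)$. The ratios $v(q)/v(p)$ and $v'(q)/v'(p)$ tend to one when $p\to\infty$ and $q/p\to1$. For large $p$ the function $v'/v$ is decreasing, and hence so are $\varepsilon$ and $m$. Also

$$\int_p^\infty\varepsilon=\frac1v,\qquad \varepsilon=o(1/v),\qquad \chi(p)\sim\frac{pv}{1+\gamma},\qquad \varepsilon=O(1/\chi(p)).\tag{A.1}$$

Let $\chi_-=\chi-(B+1)/v$, and let $\lambda_-$ be its inverse for large arguments. Extend $\lambda_-$ to a continuous nondecreasing function on $\mathbb R$ that vanishes on $(-\infty,0]$.

**Lemma A.1.** *We have $\chi'=v+O(v')$ and $\chi''\sim v'$. For large $p$,*

$$\lambda'(y)=1/v+O(\varepsilon)\qquad\text{if }\chi(p-2)\le y\le\chi(p+2),$$

$$0<\lambda'(y)\le 2/v,\qquad 0<-\lambda''(y)\le2\varepsilon/v\qquad\text{if }y\ge\chi(p-2).$$

*The same statements hold for $(\chi_-,\lambda_-)$. For $y\ge\chi(p-2)$ we also have $N'(y)=O(v^{-2})$ and $N''(y)=O(\varepsilon v^{-2})$.*

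*Proof.* The first two claims follow by differentiating the expansions above. They hold for $\chi_-$ because $(1/v)'=O(v')$ and $(1/v)''=o(v')$. At $y=\chi(q)$,

$$\lambda'(y)=1/\chi'(q),\qquad \lambda''(y)=-\chi''(q)/\chi'(q)^3\sim-\varepsilon(q)/v(q).$$

The bounds on $\lambda$ follow from the ratio limits and the monotonicity of $v$ and $\varepsilon$. Finally, $N'=\lambda'/v(\lambda)$ and $N''=\lambda''/v(\lambda)-\varepsilon(\lambda)(\lambda')^2$. ∎

In particular, $\lambda$ and $\lambda_-$ grow at most linearly. The next lemma allows us to use them as barriers for $f^*$.

**Lemma A.2.** *There is $x_1\ge x_0$ such that the following hold for $x\ge x_1$.*

*(i) If $p=\lambda(x)-1$, then $0<s(p)<x$ and $\mathsf E[\lambda(x-s(p)+A)]\le p$.*

*(ii) If $p=\lambda_-(x)-1$, then $0<s(p)<x$ and $\mathsf E[\lambda_-(x-s(p)+A)]\ge p$.*

*Proof.* In both cases $x-s(p)=\chi(p)+O(1)$, which is positive for large $x$. Since $\xi\ge-\alpha$, the arguments below lie in the range covered by Lemma A.1.

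In (i), $x-s(p)+A=\chi(p)+\xi$. The claim is Jensen's inequality.

In (ii), $x-s(p)+A=\chi_-(p)+d+\xi$, where

$$d=(B+1)\big(1/v(p)-1/v(p+1)\big)\sim(B+1)\varepsilon.$$

By Taylor's theorem the expectation is at least

$$p+d\,\lambda_-'(\chi_-(p))-(\sigma^2+d^2)\,\varepsilon/v=p+\big(B+1-\sigma^2+o(1)\big)\varepsilon/v.$$

This exceeds $p$ for large $p$. ∎

## B. The optimal policy

Define

$$\mathcal Th(x)=x+\min_{0\le u\le x}\big(g(u)+\bar h(x-u)\big),\qquad \mathcal Sf(x)=1+\max_{0\le u\le x}\min\big(g'(u),\bar f(x-u)\big).$$

The ACOE reads $\mathcal Th^*=h^*+\eta^*$. The operator $\mathcal S$ preserves pointwise order.

**Lemma B.1.** *(i) If $h$ is convex and $C^1$ with $0\le h'\le C(1+x)$, then $\mathcal Th$ has the same properties (with another constant), and $(\mathcal Th)'=\mathcal Sh'$.*

*(ii) Let $h$ be convex, with one-sided derivatives between $1+g'(0)$ and $C(1+x)$, and suppose $\mathcal Th-h$ is constant. Then $h$ is $C^1$ and $f=h'$ satisfies $f=\mathcal Sf$. The minimizer $\phi$ satisfies*

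$$f(x)=1+g'(\phi(x)),\qquad\text{and}\qquad f(x)=1+\bar f(x-\phi(x))\ \text{ if }\phi(x)<x.\tag{B.1}$$

*Proof.* The function $k(x)=\mathcal Th(x)-x$ is an infimal convolution of convex functions, so it is convex. It is continuous, and the minimizer $u$ is unique because $g$ is strictly convex.

(i) Let $x>0$, $y=x-u$ and $q=\min(g'(u),\bar h'(y))$. Optimality gives $g'(u)=q$ if $u>0$, and $\bar h'(y)=q$ if $y>0$. Varying a positive one of $u,y$ shows that $k(x+t)\le k(x)+qt+o(|t|)$ for $t$ of either sign. By convexity, $k'(x)=q$, and so $k$ is $C^1$.

For $0\le w<u$ we have $g'(w)\le q$. For $u<w\le x$ we have $\bar h'(x-w)\le q$. Hence $1+q=\mathcal Sh'(x)$. This extends to $x=0$ by continuity, and $1\le\mathcal Sh'\le1+\bar h'$ gives the growth bound.

(ii) All slopes of $\bar h$ exceed $g'(0)$, so $u>0$ when $x>0$. Varying $u$ as above shows that $h$ is differentiable, with $h'(x)=1+g'(u)$. Now (i) applies. The second identity in (B.1) is the condition for an interior minimum. ∎

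**Proof of Proposition 3.1, except (2.2).** Let $f^+(x)=\lambda(x+x_1)$. We claim that $\mathcal Sf^+\le f^+$. Put $p=f^+(x)-1$. If $u\le s(p)$, then $g'(u)\le p$. If $s(p)<u\le x$, then $\overline{f^+}(x-u)\le p$ by Lemma A.2(i). This proves the claim.

We have $V_0=0$ and $V_{n+1}=\mathcal TV_n$. By Lemma B.1(i), $f_n=V_n'$ satisfies $f_{n+1}=\mathcal Sf_n$. Therefore $0=f_0\le f_1\le\dots\le f^+$. It follows that $h_n=V_n-V_n(0)$ increases to a convex function $h^*\ge0$ with slopes at most $f^+$. Also

$$\eta_n:=V_{n+1}(0)-V_n(0)=g(0)+\mathsf E[h_n(A)]$$

increases to a limit $\eta\le C$.

By Dini's theorem, $\bar h_n\to\bar h^*$ locally uniformly. Passing to the limit in $\mathcal Th_n=h_{n+1}+\eta_n$ gives $\mathcal Th^*=h^*+\eta$. Since $f_{n+1}(0)\ge1+\min(g'(0),f_n(0))$, we have $f_n\ge1+g'(0)$ for large $n$. So Lemma B.1(ii) applies to $h^*$.

Every policy has average cost at least $\eta$, because $V_n(x)\ge V_n(0)=\sum_{j<n}\eta_j$. Under $\phi^*$ the expected cost over $n$ steps is at most $n\eta+h^*(x)$. Thus $\eta=\eta^*$ and $\phi^*$ is optimal. ∎

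The ACOE gives $Ph^*(x)\le h^*(x)-x/2$ for $x\ge2\eta^*$. Let $a\ge2\eta^*+1$ and $\tau=\min\{t\ge0:X(t)\le a\}$. Summing the drift inequality under $\phi^*$ gives

$$\mathsf E_x\tau\le\mathsf E_x\sum_{t<\tau}X(t)\le2h^*(x).\tag{B.2}$$

**Proof of Proposition 3.2.** With $u=\phi^*(x)$, the ACOE, monotonicity and convexity give $\eta^*\ge x+g(u)-uf^*(x)$. Hence $\max_{u\ge0}(uf^*(x)-g(u))\ge x-\eta^*$. So $f^*(x)\to\infty$, at a rate depending only on $g$ and $B$.

Choose $x_2\ge2\eta^*+1$ with $f^*(x_2)\ge\lambda_-(x_1)$, and put

$$f^-(x)=\lambda_-(x-x_2),\qquad W=(f^--f^*)_+.$$

Then $W=0$ on $[0,x_1+x_2]$.

Suppose $W(x)>0$, and let $p=f^-(x)-1$. By (B.1), $g'(\phi^*(x))<p$, so $\phi^*(x)<s(p)<x$. The second identity in (B.1) now gives $Pf^*(x)=f^*(x)-1$. Lemma A.2(ii) gives

$$Pf^-(x)\ge\overline{f^-}(x-s(p))\ge f^-(x)-1.$$

Thus $PW(x)\ge W(x)$. This inequality is trivial where $W(x)=0$, so it holds everywhere. Taking $a=x_1+x_2$ in (B.2),

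$$W(x)\le\mathsf E_x[W(X(n));\tau>n]\le C\,\mathsf E_x[X(n);\tau>n]\longrightarrow0.$$

We have shown that $f^-\le f^*\le f^+$. Since $\chi-\chi_-\to0$, it follows that

$$\chi(f^*(x))=x+O(1).\tag{B.3}$$

Lemma A.1 turns (B.3) into the stated estimate for $f^*$. The estimate for $\phi^*=s(f^*-1)$ follows because $s'=v'$.

Finally let $p=(K^*)'(x)$. By (3.2) and the midpoint rule, $x=L(p)=\chi(p+\frac12)+O(v')$. So $\lambda(x)=p+\frac12+o(1)$, and $f^*-(K^*)'\to\frac12$. Integration completes the proof. ∎

**Proof of (2.2).** By (B.3) and (A.1), $\max_{u\ge0}(uf^*(x)-g(u))\le C(1+x)$. Under any policy, therefore,

$$h^*(X(t))-h^*(X(t+1))\le f^*(X(t))U(t)\le C\big(1+c(X(t),U(t))\big).$$

Since $h^*(0)=0$, this gives $0\le h^*(X(n\wedge\tau^\circ))\le C\sum_{t<\tau^\circ}(1+c)$ whenever $\tau^\circ<\infty$. If the last sum is integrable, the ACOE and dominated convergence yield

$$h^*(x)\le\mathsf E_x\sum_{t<\tau^\circ}(c-\eta^*),$$

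with equality for $\phi^*$. If the sum is not integrable but $\mathsf E_x\tau^\circ<\infty$, the inequality is trivial.

It remains to check integrability under $\phi^*$. By (B.1), $\phi^*(x)\ge\min(x,s(1+g'(0)))$. So a fixed number of consecutive zero arrivals takes any point of $I=[0,\eta^*+1]$ to $0$. The number of visits to $I$ before $\tau^\circ$ therefore has finite mean. The inequality $Ph^*\le h^*-1+(\eta^*+1)\mathbf 1_I$ then gives $\mathsf E_x\tau^\circ<\infty$. Finally, the ACOE gives $\mathsf E_x\sum_{t<\tau^\circ}c\le h^*(x)+\eta^*\mathsf E_x\tau^\circ$. ∎

## C. Error bounds

From now on the chain runs under $\phi^*$. By Lemma A.1 and $\eta^*\le C$,

$$\hat h'=\lambda+O(1/v(\lambda)),\qquad \hat h''\sim1/v(\lambda).\tag{C.1}$$

So $\hat h$ is convex on $\mathbb R_+$, provided $x_0$ is large. Proposition 3.2 and (C.1) also give $F'(p)=O(1/v)\,\chi'(p)=O(1)$. Thus $F$ is Lipschitz on a half-line.

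Write

$$\Lambda(t)=\lambda(X(t)),\qquad \Delta(t+1)=\Lambda(t+1)-\Lambda(t)+1,\qquad S(t)=\sum_{j=1}^t\Delta(j).$$

Then $\Lambda(t)=\Lambda(0)-t+S(t)$.

**Lemma C.1.** *Let $X(0)=x=\chi(p)$ with $p$ large. Put $\Delta=\Delta(1)$ and $\xi=A(1)-\alpha$.*

*(i) We have $\Delta\ge-1$, $|\Delta|\le2(|\xi|+1)/v$, $|\mathsf E\Delta|\le C\varepsilon$ and $\mathsf E\Delta^2\le C/v^2$. For a fixed arrival law, $v^2\,\mathsf E\Delta^2\to\sigma^2$ as $p\to\infty$.*

*(ii) The residual (2.3) of $\hat h$ satisfies $-m-C\varepsilon\le e(x)\le C\varepsilon$. For polynomial cost, also $e(x)\le-m/C+C\varepsilon$.*

*Proof.* Put $z=\chi(p-1)$, $\delta=\phi^*(x)-s(p-1)$ and $y=z-\delta$. By Proposition 3.2, $\delta=O(v\varepsilon)=o(1)$. We have $X(1)=y+\xi\ge\chi(p-2)$, so $\Delta\ge-1$ and Lemma A.1 applies.

(i) Since $\Delta=\lambda(z+\xi-\delta)-\lambda(z)$, we have $|\Delta|\le2|\xi-\delta|/v$. Taylor's theorem gives

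$$|\mathsf E\Delta|\le2|\delta|/v+(\sigma^2+\delta^2)\,\varepsilon/v\le C\varepsilon.$$

For fixed $\xi$ we have $v\Delta\to\xi$, so the last claim follows by dominated convergence.

(ii) By (3.4),

$$\begin{aligned}e(x)={}&\big[g(\phi^*(x))-g(s(p-1))+J(y)-J(z)\big]-\eta^*\mathsf E\Delta+\tfrac12\sigma^2\big[\mathsf EN(y+\xi)-N(z)\big]\\&+\big[\mathsf EJ(y+\xi)-J(y)\big]-\tfrac12\sigma^2\big[N(x)-N(z)\big].\end{aligned}$$

In the first bracket, the arguments of $g$ and $J$ move by $\delta$ and $-\delta$. On those intervals both $g'$ and $J'$ equal $p-1+O(1/v)$. The bracket is therefore $O(|\delta|/v)=O(\varepsilon)$. The next term is $O(\varepsilon)$ by (i). The third is $O(|\delta|v^{-2}+\varepsilon v^{-2})=O(\varepsilon)$, by Taylor's theorem and Lemma A.1.

In the second line, $N(x)-N(z)=\int_{p-1}^pdq/v(q)=1/v+O(\varepsilon)$. Since $J'=\lambda$,

$$\mathsf EJ(y+\xi)-J(y)=\tfrac12\sigma^2\lambda'(y)-\mathsf E\int_0^\xi(\xi-t)\big[\lambda'(y)-\lambda'(y+t)\big]dt.$$

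Here $\lambda'(y)=1/v+O(\varepsilon)$, so the two terms $\sigma^2/(2v)$ cancel. The event $\{\xi<0\}$ contributes $O(\varepsilon)$ to the last expectation, because $\xi\ge-\alpha$. Hence

$$e(x)=-\mathsf E\int_0^{\xi_+}(\xi_+-t)\big[\lambda'(y)-\lambda'(y+t)\big]dt+O(\varepsilon).$$

By Lemma A.1 the bracket lies between $0$ and $2\min(1,t\varepsilon)/v$. So the expectation lies between $0$ and $m$.

For polynomial cost, $-\lambda''(w)\asymp w^{-1-1/\varrho}$, $y^{1/\varrho}\asymp v$ and $1/y\asymp\varepsilon$. The bracket is then at least $\min(1,t\varepsilon)/(Cv)$. Integrating over $t\in[\xi_+/2,\xi_+]$ shows that the expectation is at least $m/C$. ∎

**Proof of Theorem 3.3(i).** Let $x=\chi(p)$ and $\phi=\phi^*(x)$. Clearly $\mathcal E_B(x)-\eta^*\le e(x)$.

For a lower bound, put $q=\mathsf E[\hat h'(X(1))]$. By (C.1) and Lemma C.1(i), $q=p-1+O(1/v)$. Convexity of $\hat h$ gives $\mathsf E\hat h(x-u+A)\ge\mathsf E\hat h(X(1))-q(u-\phi)$ for every feasible $u$. Therefore

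$$\mathcal E_B(x)-\eta^*-e(x)\ge\min_{u\ge0}\big(g(u)-g(\phi)-q(u-\phi)\big)\ge\big(g'(\phi)-q\big)\big(s(q)-\phi\big).$$

The last step uses that the minimum is attained at $s(q)$ and that $g$ is convex. The two factors are $O(1/v)$ and $O(v'/v)$, so their product is $O(\varepsilon)$.

Thus $\mathcal E_B(x)-\eta^*=O(\varepsilon+m)$, which tends to zero because $m\le\sigma^2/v$. If $\mathsf E[A^3]<\infty$, then $m=O(\varepsilon)$, and $\varepsilon=O(1/x)$ by (A.1). ∎

Fix $p_1$ so large that the preceding estimates hold on $[p_1-2,\infty)$, that $|\mathsf E\Delta|\le\frac12$ there, and that $\chi(p_1)\ge2\eta^*+1$. For $r\ge p_1$ let $\tau_r=\min\{t\ge0:\Lambda(t)\le r\}$. Downward steps of $\Lambda$ before $\tau_r$ are at most $2$. So $\Lambda(\tau_r)\in[r-2,r]$ if $\Lambda(0)>r$.

**Lemma C.2.** *Let $\Lambda(0)=p>r\ge p_1$.*

*(i) If $\varphi\ge0$ is nonincreasing on $[r-2,\infty)$, then*

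$$\frac12\int_{r+2}^{p}\varphi\ \le\ \mathsf E\sum_{t<\tau_r}\varphi(\Lambda(t))\ \le\ 2\int_{r-2}^\infty\varphi .$$

*(ii) For every stopping time $T\le\tau_r$,*

$$F(p)=\mathsf E[F(\Lambda(T))]+\mathsf E\sum_{t<T}e(X(t)).\tag{C.2}$$

*Consequently,*

$$|F(p)-\mathsf E[F(\Lambda(T))]|\le C\,R(r).\tag{C.3}$$

*Proof.* (i) The function $G(q)=\int_{r-2}^q\varphi$ is nonnegative, nondecreasing and concave. From a state with $\Lambda=q>r$, Jensen's inequality bounds its expected next value by $G(q-\frac12)\le G(q)-\frac12\varphi(q)$. Summation gives the upper bound.

Before $\tau_r$, the path visits each interval $(r+2j,r+2j+2]$ with $j\ge0$ and $r+2j<p$. Such a visit contributes at least $\frac12\int_{r+2j+2}^{r+2j+4}\varphi$. This gives the lower bound.

(ii) By (2.4), identity (C.2) holds with $T\wedge n$ in place of $T$. Before $\tau_r$ the residual $e$ is bounded, and $|F(\Lambda(t))|\le CX(t)$. So (B.2) permits dominated convergence as $n\to\infty$. For (C.3), combine Lemma C.1(ii) with part (i) for $\varphi=\varepsilon+m$. ∎

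**Proof of Theorem 3.3(ii).** By Fubini's theorem, $\int_{p_1}^\infty m=\mathsf E[\xi_+^2H(\xi_+)]$, where

$$H(a)=\int_{p_1}^\infty\frac{\min(1,a\varepsilon(p))}{v(p)}\,dp.$$

In all cases $H(a)\le Ca$. For polynomial cost the integrand is comparable to $p^{-\gamma}\min(1,ap^{-\gamma-1})$. Splitting the integral at $p=a^{1/(1+\gamma)}$ shows that, as $a\to\infty$,

$$H(a)\asymp1\ \ (\varrho<2),\qquad H(a)\asymp\log a\ \ (\varrho=2),\qquad H(a)\asymp a^{1-2/\varrho}\ \ (\varrho>2).$$

Hence M2 implies $\int^\infty m<\infty$, and for polynomial cost the two conditions are equivalent.

Under M2, then, $R(r)$ is finite and decreases to zero. Taking $r=p_1$ and $T=\tau_r$ in (C.3) shows that $F$ is bounded. Since $\mathcal E_d$ is continuous, it is bounded on $\mathbb R_+$.

If the cost is polynomial and M2 fails, use (C.2) with the same $T$. Lemmas C.1(ii) and C.2(i) give

$$F(p)\le C-\frac1C\int_{p_1+2}^pm\longrightarrow-\infty.\qquad∎$$

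**Proof of Theorem 3.3(iii).** Here $\gamma>\frac12$. Let $p\ge p_1$ and let $n\ge1$ be an integer. Start from $\Lambda(0)=p+n$, and put $T=n\wedge\tau_p$.

If $T=n$, then $\Lambda(T)-p=S(T)$. If $T<n$, then $0\le p-\Lambda(T)=-S(T)-(n-T)$. In both cases $|\Lambda(T)-p|\le|S(T)|$.

Split $S$ into the sum of the conditional means of its increments and a martingale. Lemmas C.1(i) and C.2(i) give

$$\mathsf E|S(T)|\le C\int_{p-2}^\infty\varepsilon+C\Big(\int_{p-2}^\infty v^{-2}\Big)^{1/2}\le Cp^{1/2-\gamma}.$$

Since $F$ is Lipschitz, (C.3) yields, uniformly in $n$,

$$|F(p+n)-F(p)|\le C\big(R(p)+p^{1/2-\gamma}\big).$$

Applying this with $p+j$ in place of $p$ shows that $(F(p+n))_n$ is a Cauchy sequence. Its limit $\Psi(p)$ is Lipschitz, has period one, and satisfies

$$|F(p)-\Psi(p)|\le C\big(R(p)+p^{1/2-\gamma}\big).\tag{C.4}$$

If $\mathsf E[A^3]<\infty$, then $R(p)=O(p^{-\gamma})$. The stated rate follows from $p\asymp x^{1/(1+\gamma)}$. ∎

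For part (iv) we use the martingale central limit theorem [13, Corollary 3.1 and the remarks following it]. Suppose a square-integrable martingale difference array satisfies the conditional Lindeberg condition, and the row sums of its conditional variances converge in probability to a constant $V$. Then its row sums converge in law to a centered Gaussian variable with variance $V$.

**Proof of Theorem 3.3(iv).** Here $\int^\infty v^{-2}=\infty$. Redefine $F$ to be constant to the left of $p_1$, so that it is bounded and Lipschitz on $\mathbb R$. By (C.2) with $T=1$ and Lemma C.1,

$$F(p)-F(p-1)\longrightarrow0.\tag{C.5}$$

Fix $a>0$. For a large integer $r$, let $n=n(r)$ be the least integer with $\sum_{j=1}^nv(r+j)^{-2}\ge a$. This sum tends to $a$ as $r\to\infty$. Fix $w\in[-2,0]$, start from $\Lambda(0)=r+n+w$, and put

$$T=n\wedge\min\{t:|S(t)|>\sqrt r\}.$$

For $t<T$, the ratio $\Lambda(t)/(r+n-t)$ tends to one uniformly as $r\to\infty$. In particular $T\le\tau_{r/2}$. Lemma C.1(i) gives three facts about the increments $\Delta(t+1)$ with $t<T$:

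- their absolute conditional means sum to at most $C\sum_{j\ge1}\varepsilon(r+j)$, which tends to zero;
- their conditional variances are $(\sigma^2+o(1))\,v(r+n-t)^{-2}$, uniformly in $t$;
- after centering, they are bounded by $C(1+|A(t+1)-\alpha|)/v(r+n-t)$.

The first two facts show that $\mathsf E[S(T)^2]$ stays bounded. So $\mathsf P\{T<n\}\to0$ by Chebyshev's inequality, and the sum of the conditional variances tends to $a\sigma^2$ in probability. The third fact and M1 give the conditional Lindeberg condition. Hence $S(T)$ converges in law to a centered Gaussian variable $Z$ with variance $a\sigma^2$.

On $\{T=n\}$ we have $\Lambda(T)=r+w+S(T)$. The translates of $F$ are uniformly bounded and uniformly Lipschitz. Therefore (C.3) gives

$$F(r+n+w)=\mathsf E[F(r+w+Z)]+o(1).$$

By equicontinuity this holds uniformly for $w\in[-2,0]$.

Along a subsequence, $F(r+\cdot)$ converges locally uniformly to a function $\Phi$, which has period one by (C.5). Convolution with the law of $Z$ multiplies the $k$th Fourier coefficient of $\Phi$ by $e^{-2\pi^2k^2a\sigma^2}$. Writing osc for supremum minus infimum, we obtain along this subsequence

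$$\limsup_r\ \operatorname*{osc}_{[r+n-2,\,r+n]}F\ \le\ 4\|F\|_\infty\sum_{k\ge1}e^{-2\pi^2k^2a\sigma^2}.$$

On the other hand, (C.3) with the stopping time $\tau_{r+n}$ gives

$$\limsup_{p\to\infty}F(p)-\liminf_{p\to\infty}F(p)\ \le\ \operatorname*{osc}_{[r+n-2,\,r+n]}F+C\,R(r+n).$$

Let $r\to\infty$ along the subsequence, and then let $a\to\infty$. Since $\sigma>0$, the left side is zero. ∎

**Proof of Proposition 3.4.** We solve the deterministic problem and then use the uniformity of (C.4).

*Step 1: deterministic arrivals.* Let $A\equiv\alpha$. Let $h$ be any function as in Lemma B.1(ii), with $\mathcal Th=h+\eta$, and put $F=(h-J+\eta\lambda)\circ\chi$. We show that $F$ has no finite limit.

Let $f=h'$ and $\chi^\circ(p)=\inf\{x\ge0:f(x)\ge p\}$. Since $f(0)=1$, we have $\chi^\circ=0$ on $[0,1]$. Let $p\ge0$. By $f=\mathcal Sf$, the inequality $f(x)\ge p+1$ holds exactly when $x\ge s(p)$ and $x-s(p)+\alpha\ge\chi^\circ(p)$. Thus

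$$\chi^\circ(p+1)=s(p)+(\chi^\circ(p)-\alpha)_+.$$

Since $v$ is increasing, induction gives

$$(\chi^\circ(p)-\alpha)_+=\sum_{1\le k\le p}v(p-k)_+ .$$

For large $p$, therefore, $\chi^\circ$ is continuous and strictly increasing, and $\chi^\circ(p+1)-\chi^\circ(p)=v(p)$. By (3.2), $\chi^\circ-\chi$ agrees for large $p$ with a continuous function $\Pi$ of period one.

At $p=g'(\alpha)+j$, with $j$ a large integer, exactly one summand fails to be $C^\infty$, namely the one with $k=j$. Since $\chi$ is $C^\infty$, the function $\Pi$ is nonconstant.

Let $x=\chi^\circ(p)$ and $q=\lambda(x)$. Then $f(x)=p$ and $\chi(q)-\chi(p)=\Pi(p)$, so $q-p\to0$. Consequently

$$F'(q)=(p-q)\chi'(q)+\eta=\eta-\Pi(q)+o(1).$$

As $n\to\infty$ through the integers, $F(n+w)-F(n)\to\int_0^w(\eta-\Pi)$. This limit is not identically zero, which proves the claim.

*Step 2: small variance.* Fix $g$. Consider a sequence of arrival laws, indexed by $j$, with

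$$\mathsf E[A_j^2]\le B,\qquad \sigma_j\to0,\qquad \lim_{p\to\infty}\sup_jR_j(p)=0.\tag{C.6}$$

We claim that the functions $\Psi_j$ cannot all be constant. If they were, (C.4) would give

$$|F_j(q)-F_j(p)|\le C\big(\sup_iR_i(p)+p^{1/2-\gamma}\big),\qquad q\ge p\ge p_1,\tag{C.7}$$

with $C$ and $p_1$ independent of $j$.

The functions $h_j^*$ are convex, vanish at zero, and have slopes between $1$ and $C(1+x)$. Pass to a subsequence along which $\alpha_j\to\alpha$, $\eta_j^*\to\eta$, and $h_j^*\to h$ locally uniformly. By the Cauchy–Schwarz inequality,

$$|\mathsf E[h_j^*(y+A_j)]-h_j^*(y+\alpha_j)|\le C(1+y)\sigma_j.$$

So $(h,\eta)$ satisfies the hypotheses of Step 1. The functions $\chi,J,N$ depend continuously on $\alpha$. Hence $F_j$ converges pointwise to the function $F$ of Step 1. By (C.7), $F$ has a finite limit, a contradiction.

*Step 3: conclusion.* If $\mathsf E[A^3]\le B_0$, then $m\le B_0\varepsilon/v$. A sequence of counterexamples to (i) with $\sigma_j\to0$ would therefore satisfy (C.6). This proves (i).

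For (ii), multiply states, inputs and arrivals by $k=\nu^\gamma$. Since

$$x+\nu u^\varrho=k^{-1}\big(kx+(ku)^\varrho\big),$$

this gives the model with $\nu=1$ and arrivals $kA$. At corresponding states $\lambda$ is unchanged, while $h^*$ and $\hat h$ are multiplied by $k$, up to an additive constant for large $x$. So the rescaling does not affect whether $\Psi$ is constant.

For $k\le1$, the function $m$ associated with $kA$ is at most a constant times the one associated with $A$. The laws of $kA$ therefore satisfy (C.6) along any sequence $k\to0$, and Step 2 proves (ii). ∎
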